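# A Computational Phase Transition for the Weighted Strategy in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many optimistic algorithms for generalized linear bandits return their estimate to the parameter set by minimizing a non-convex function. Wang, Zhao and Zhou showed that this classical projection remains statistically adequate for weighted estimators under parameter drift. We ask whether it can be computed, and find that the answer depends on the amount of drift. Consider logistic rewards and their tuning, with the regularizer enlarged by a logarithmic factor. If the path length is below $T^{-1/3}$, then with high probability every projection is a convex program in disguise. If it may reach $T^{-1/3+\varepsilon}$, a single parameter change makes the projection NP-hard, and even determining the next arm is NP-hard. We also find the optimal approximation exponent. With $\kappa=k_\mu/c_\mu$, a convex program approximates the projection within $(1+\kappa)/(2\sqrt\kappa)$, while the factor $\kappa^{1/2-\varepsilon}$ is NP-hard. The convex program is the better estimator, by a factor that can reach $\kappa^{1/2-\varepsilon}$, and it leads to improved regret bounds for the weighted strategy. The projection used for self-concordant bandits is NP-hard as well.

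## I. Introduction

In a non-stationary generalized linear bandit (GLB), arm $X_t\in\mathbb R^d$ has mean reward $\mu(X_t^\top\theta_t)$. The unknown parameter moves inside a ball $\Theta$ of radius $S$, and its drift is measured by the path length $P_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$. The weighted strategy follows the drift by discounting old observations.

The slope of $\mu$ is known to lie in $[c_\mu,k_\mu]$ only for parameters in $\Theta$, so an estimate that leaves $\Theta$ has to be brought back. Filippi et al. [2] introduced a projection for this purpose in the stationary case, and Faury et al. [4] designed a more elaborate one for drift. Wang, Zhao and Zhou [1] then showed that the stationary projection suffices. Their algorithms GLB-WeightUCB and SCB-WeightUCB, the latter for self-concordant bandits (SCB), rest on this simplification.

The stationary and drifting algorithms therefore solve programs of the same form. This raises a question: *is the projection as easy to compute under drift as it is without drift?*

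**Table I.** Summary of results. Regret bounds show leading terms and omit logarithms. The SCB bounds treat $k_\mu$ as a constant.

| Setting | Previous work | Our results |
|---|---|---|
| GLB projection, $P_T\lesssim T^{-1/3}$ | non-convex program | polynomial time (Theorem 1) |
| GLB projection, $P_T\le T^{-1/3+\varepsilon}$ | non-convex program | NP-hard (Theorem 2) |
| Best efficient approximation factor | none | $\kappa^{1/2\pm o(1)}$ (Theorems 2, 3) |
| SCB projection | non-convex program | NP-hard (Theorem 5) |
| Weighted GLB regret | $k_\mu^{5/4}c_\mu^{-3/4}d^{3/4}P_T^{1/4}T^{3/4}$ [1] | $k_\mu^{9/8}c_\mu^{-5/8}d^{5/8}P_T^{1/4}T^{3/4}$ (Theorem 4) |
| Weighted SCB regret | $c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4}$ [1] | $d^{5/8}P_T^{1/4}T^{3/4}$ (Theorem 6) |

**Our Results.** The answer is no, and the transition occurs at path length $T^{-1/3}$. Below this level the objective is convex on a convex set that contains its minimizer. Above it, the objective can encode the clique problem.

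The hardness does not rely on adversarial rewards. It holds with high probability over the Bernoulli rewards of a legitimate environment with one change point. Hence GLB-WeightUCB has no polynomial-time implementation on time-varying arm sets unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We then study the constrained likelihood estimator as a replacement. It attains the best approximation exponent available in polynomial time. It also amplifies drift by only $\sqrt\kappa$, whereas the exact projection can amplify drift by almost $\kappa$.

## II. Related Work

**Projections in GLB.** The two projections of [1] are weighted versions of those in [2] and [3]. Their non-convexity is a recognized practical concern [4, Section 4.3]. For stationary problems it has been avoided through convex likelihood sets [7], [8] and online updates [9], [10]. For piecewise-stationary problems it is avoided in [6]. We know of no earlier result on the complexity of either projection. The constrained estimator and the likelihood sets that we use come from this literature, in particular [7], [8]. What we add is their comparison with the projection and their analysis under drift.

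**Non-stationary Bandits.** Weighted linear bandits were introduced in [5]. The optimal rate $P_T^{1/3}T^{2/3}$ is attained by restart-based methods, for fixed arm sets in [11] and for linear rewards with time-varying arm sets in [12]. Our regret bounds improve the dependence of the weighted strategy on $d$ and $c_\mu$, and leave its exponent of $T$ unchanged. Zhao and Zhang [13] observed that least squares can amplify a small drift, and our reduction exploits this effect.

**Fitting a Single Neuron.** Least-squares fitting of a sigmoid unit can have exponentially many local minima [15] and is NP-hard [16]. For bi-Lipschitz links, the convex matching loss approximates the best squared error [17], and Theorem 3 is an analogue of this fact. These results concern a different objective. The projection measures only a gradient, so it is trivial without the constraint, and here its data must come from the model. Our reduction uses the Motzkin–Straus theorem [18], a standard source of hardness for polynomial optimization on a sphere [19].

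## III. Generalized Linear Bandit

### A. Problem Setting

At round $t\le T$, where $T\ge3$, the learner picks $X_t$ from a finite subset $\mathcal X_t$ of the unit ball. It observes $r_t=\mu(X_t^\top\theta_t)+\eta_t$, where $\eta_t$ is conditionally $R$-sub-Gaussian. The parameters are fixed in advance and lie in $\Theta=\{\theta:\|\theta\|_2\le S\}$ with $S\ge1$. A bound $P\ge P_T$ is known. The dynamic regret is
$$\text{D-Reg}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\mu(x^\top\theta_t)-\mu(X_t^\top\theta_t)\Big).$$

**Assumption 1.** The link $\mu$ is nondecreasing and continuously differentiable, with $c_\mu\le\mu'\le k_\mu$ on $[-S,S]$ and $0<c_\mu\le1$. We write $\kappa=k_\mu/c_\mu$.

The *logistic model* has Bernoulli rewards and $\mu(x)=1/(1+e^{-x})$. In this model $R=1/2$, $k_\mu=1/4$, $c_\mu=\mu'(S)$, $\kappa\le e^S$ and $|\mu''|\le\mu'$.

Fix a discount factor $\gamma$ and a regularizer $\lambda\ge1$, and put $W=1/(1-\gamma)$. At round $t$ write $w_s=\gamma^{t-1-s}$, and let $b$ be an antiderivative of $\mu$. Define
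$$V_t=\lambda I+\sum_{s<t}w_sX_sX_s^\top,\qquad L_t(\theta)=\frac{\lambda c_\mu}2\|\theta\|_2^2+\sum_{s<t}w_s\big(b(X_s^\top\theta)-r_sX_s^\top\theta\big).$$
The gradient of $L_t$ is
$$\rho_t(\theta)=\lambda c_\mu\theta+\sum_{s<t}w_s\big(\mu(X_s^\top\theta)-r_s\big)X_s,$$
and its Hessian is denoted by $H_t(\theta)$. The unconstrained estimator $\hat\theta_t$ solves $\rho_t=0$. The projection of [1] is
$$\tilde\theta_t\in\arg\min_{\theta\in\Theta}f_t(\theta),\qquad f_t(\theta)=\|\rho_t(\theta)\|_{V_t^{-1}}.\tag{1}$$
We denote the minimum value by $f_t^*$. GLB-WeightUCB maximizes $\mu(x^\top\tilde\theta_t)$ plus a multiple of $\|x\|_{V_t^{-1}}$, with the tuning
$$\lambda=d/c_\mu^2,\qquad W=\min\Big\{T,\sqrt{dT/(k_\mu c_\mu P)}\Big\}.\tag{2}$$
Noise and drift enter the analysis through
$$\xi_t=\sum_{s<t}w_s\eta_sX_s,\qquad A_t=\Big(\sum_{s<t}w_s\big(X_s^\top(\theta_s-\theta_t)\big)^2\Big)^{1/2}.$$

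### B. Complexity of the Projection

The projection is easy whenever its optimal value is small.

**Lemma 1.** Suppose that $\mu$ is twice continuously differentiable with $|\mu''|\le\mu'$, and that $f_t^*\le c_\mu\sqrt\lambda/4$. Then $K=\{\theta\in\mathbb R^d:f_t(\theta)\le c_\mu\sqrt\lambda/4\}$ is a convex subset of the ball of radius $S+1$, and $f_t^2$ is convex on $K$.

**Theorem 1.** In the logistic model, let $\lambda=150\,d\log T/c_\mu^2$ and let $W$ be as in (2). Suppose that $P\le(c_\mu d/T)^{1/3}$. Then, with probability at least $1-1/T$, Lemma 1 applies in every round. On this event, (1) can be solved to additive error $\varepsilon$ in time polynomial in the input length, $S$ and $\log(1/\varepsilon)$.

Both statements are proved in Appendix A.

For the converse, fix $p\in(-1/3,1)$ and let $P=T^p$. We allow any efficiently computable tuning with
$$1\le\lambda\le150\,d\log T/c_\mu^2,\qquad T^{(1-p)/2}\le W\le T.\tag{3}$$
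This covers (2), the tuning of Theorem 1, and the SCB tuning of [1].

Call a task *intractable* if the following would imply $\mathrm{NP}\subseteq\mathrm{BPP}$: some randomized algorithm with running time $\mathrm{poly}(d,T)$ performs the task with probability at least $0.9$ in every environment with $P_T\le P$. The probability is over the rewards and the algorithm's coins.

**Theorem 2.** In the logistic model, under (3), the following tasks are intractable, even if the parameter changes only once.

1. For any fixed $S\ge1$: finding $\theta\in\Theta$ with $f_T(\theta)\le f_T^*+1$.
2. For any fixed $S\ge1$: determining which of two arms GLB-WeightUCB plays at round $T$.
3. For any $\varepsilon\in(0,1/2)$ and $S=\lceil C_\varepsilon\log d\rceil$, with a suitable constant $C_\varepsilon$: finding $\theta\in\Theta$ with $f_T(\theta)\le\kappa^{1/2-\varepsilon}f_T^*$.

The proof is in Appendix B. For fixed $S$ and the tuning of Theorem 1, the projection is thus tractable for every $p<-1/3$ and intractable for every $p\in(-1/3,1)$.

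### C. Algorithm and Regret Guarantee

**Estimator.** We replace (1) by the convex program
$$\bar\theta_t=\arg\min_{\theta\in\Theta}L_t(\theta).\tag{4}$$

**Theorem 3.** For every history, $f_t(\bar\theta_t)\le\dfrac{1+\kappa}{2\sqrt\kappa}\,f_t^*$.

By Theorem 2, the exponent $1/2$ cannot be improved in polynomial time. One might expect this approximation loss to reappear in the estimation error, but the error in fact becomes smaller.

**Lemma 2.** For every history,
$$\|\bar\theta_t-\theta_t\|_{V_t}\le\frac4{c_\mu}\|\xi_t\|_{V_t^{-1}}+3\sqrt\lambda\,S+3\sqrt\kappa\,A_t.$$

The analysis of $\tilde\theta_t$ in [1] multiplies the drift by $\kappa$ where Lemma 2 has $\sqrt\kappa$. The next result shows that this difference is a property of the estimators.

**Proposition 1.** For every $\varepsilon>0$ and all sufficiently large $S$, there is a logistic environment of constant dimension with one change point in which, under the tuning (2) and with probability at least $0.99$,
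$$\|\tilde\theta_T-\theta_T\|_{V_T}\ge\kappa^{1/2-\varepsilon}\,\|\bar\theta_T-\theta_T\|_{V_T}.$$

**Arm Selection.** Let $\lambda=d/c_\mu^2$ and $\beta=3\sqrt\lambda S+4R\sqrt{6d\log T}/c_\mu$. In each round, solve (4) and play
$$X_t\in\arg\max_{x\in\mathcal X_t}\big\{x^\top\bar\theta_t+\beta\|x\|_{V_t^{-1}}\big\}.\tag{5}$$
Below, $\tilde O$ hides logarithms and polynomial factors in $R$ and $S$.

**Theorem 4.** Let $W$ be the point of $[2,T]$ nearest to $k_\mu^{-1/4}c_\mu^{-3/4}d^{3/4}\sqrt{T/P}$. With probability at least $1-1/T$, rule (5) satisfies
$$\text{D-Reg}_T\le\tilde O\Big(k_\mu^{9/8}c_\mu^{-5/8}d^{5/8}P^{1/4}T^{3/4}+\kappa d\sqrt T\Big).$$

The leading term improves on [1, Theorem 2] by a factor $(\kappa d)^{1/8}$. The gain in $\kappa$ comes from the estimator. The gain in $d$ comes from the elementary Lemmas 6 and 7, and is also available to the algorithms of [1]. Proposition 1 is proved in Appendix B, and the other statements of this subsection in Appendix C.

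### D. Reduction Framework

*Proof sketch of Theorem 2.* The environment forces three kinds of arms.

*Gadget arms* have the form $a_j+\delta\chi_je_v$, where $\chi_j=\pm1$ and $\delta$ is tiny. The coordinate $v$ of $\theta$ has almost no effect on their means. However, the norm $\|\cdot\|_{V^{-1}}$ cancels the scale $\delta$, so $f_T$ measures the network $N(\theta)=\sum_j\chi_j\mu(a_j^\top\theta)$ at full strength. We choose the network so that its maximum encodes a clique number.

*Carrier arms* are two nearly parallel arms, each of total weight $\Theta(W)$, played on opposite sides of the change point. A change of size $\Delta$ shifts the normalized $v$-coordinate of the gradient by about $\Delta\sqrt W$. Once this is large, the projection must fit $N(\theta)$ to a target of our choice. Under (2), the condition $P\sqrt W\gg1$ reads $P\gg T^{-1/3}$.

*Ballast arms* lie where $\mu$ is nearly flat, and have about $\kappa$ times the weight of a gadget arm. They enlarge $V_T$ by a factor $\kappa$ while adding little to the gradient. This suppresses the remaining part of $f_T$ by $\sqrt\kappa$ and produces the approximation gap.

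## IV. Self-Concordant Bandits

In this section the rewards lie in $[0,1]$, their conditional variance is $\mu'(X_t^\top\theta_t)$, and $|\mu''|\le\mu'\le k_\mu\le1$. SCB-WeightUCB [1] minimizes
$$f_t^H(\theta)=\|\rho_t(\theta)\|_{H_t(\theta)^{-1}}$$
over $\Theta$. The norm now depends on $\theta$, and this dependence is itself a source of hardness.

**Theorem 5.** In the logistic model with $S=5$, under (3), minimizing $f_T^H$ over $\Theta$ to additive error $1$ is intractable, even if the parameter changes only once.

**Algorithm.** Put $\lambda_0=\lambda c_\mu=d\log T$ and $\beta^2=164(1+S)^2\lambda_0$. We use a discounted version of the likelihood sets of [7], [8]:
$$\mathcal C_t=\{\theta\in\Theta:L_t(\theta)\le L_t(\bar\theta_t)+\beta^2\},\qquad X_t\in\arg\max_{x\in\mathcal X_t}\max_{\theta\in\mathcal C_t}x^\top\theta.\tag{6}$$
This requires one convex program per arm.

**Theorem 6.** Let $W$ be the point of $[2,T]$ nearest to $d^{3/4}\sqrt{T/P}$. With probability at least $1-1/T$, rule (6) satisfies
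$$\text{D-Reg}_T\le\tilde O\Big(d^{5/8}P^{1/4}T^{3/4}+d\sqrt T+c_\mu^{-1}\big(d^{5/4}\sqrt{PT}+d^2\big)\Big).$$

The leading term does not involve $c_\mu$, whereas that of [1, Theorem 3] carries $c_\mu^{-1/2}$. Theorems 5 and 6 are proved in Appendices B and C, respectively.

## V. Conclusion

The classical GLB projection keeps its statistical guarantee under drift, but loses its tractability once the path length passes $T^{-1/3}$. The constrained likelihood estimator attains the optimal approximation exponent for this projection and is less sensitive to drift.

Two questions remain open. First, our hard environments use time-varying arm sets. We do not know whether the algorithm reaches hard histories on a fixed arm set. Second, the $\kappa^{1/2-\varepsilon}$ hardness takes $S$ of order $\log d$. For constant $S$ we prove only that accurate minimization is hard, and the best constant factor is unknown.

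## Appendix A. Analysis of the Tractable Regime

In all appendices we write $c=c_\mu$ and $k=k_\mu$, and omit the round index when it is clear.

### A. Proof of Lemma 1

Choose $\theta^\circ\in K\cap\Theta$. Let $\theta\in K$ and $D=\theta-\theta^\circ$. Self-concordance gives $\mu'(x+y)\ge e^{-|y|}\mu'(x)$. Since $\int_0^1e^{-xy}dx\ge1/(1+y)$ for $y\ge0$,
$$\frac{c\,\|D\|_V^2}{1+\|D\|_2}\le D^\top\big(\rho(\theta)-\rho(\theta^\circ)\big)\le\frac{c\sqrt\lambda}2\|D\|_V.$$
Together with $\|D\|_V\ge\sqrt\lambda\|D\|_2$, this gives $\|D\|_2\le1$. Hence $\|\theta\|_2\le S+1$ and $H(\theta)\succeq(c/e)V$. The latter implies $HV^{-1}H\succeq(c/e)H$.

Differentiating twice,
$$\nabla^2\big(\tfrac12f^2\big)=HV^{-1}H+\sum_sw_s\,\mu''(X_s^\top\theta)\,\big(X_s^\top V^{-1}\rho(\theta)\big)X_sX_s^\top.$$
On $K$ we have $|X_s^\top V^{-1}\rho(\theta)|\le f(\theta)/\sqrt\lambda\le c/4$. The Hessian is therefore at least $c(1/e-1/4)H\succ0$ on $K$.

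By continuity, $f^2$ is convex on a small ball around each point of $K$, so $K$ is locally convex. The map $\rho$ is the gradient of a strongly convex function, and hence a homeomorphism of $\mathbb R^d$. As the preimage of an ellipsoid, $K$ is closed and connected. The Tietze–Nakajima theorem [20] states that a closed, connected, locally convex subset of $\mathbb R^d$ is convex. Thus $K$ is convex, and $f^2$ is convex on it. ∎

### B. Proof of Theorem 1

Let $\theta^\circ$ solve
$$\lambda c\,\theta^\circ+\sum_sw_s\big(\mu(X_s^\top\theta^\circ)-\mu(X_s^\top\theta_t)\big)X_s=0.$$
Take the inner product with $\theta^\circ-\theta_t$. Monotonicity of $\mu$ gives $\langle\theta^\circ,\theta^\circ-\theta_t\rangle\le0$, so $\theta^\circ\in\Theta$. Moreover,
$$\rho(\theta^\circ)=\sum_sw_s\big(\mu(X_s^\top\theta_t)-\mu(X_s^\top\theta_s)\big)X_s-\xi_t.$$
By Lemmas 6, 7 and 8(a), with probability at least $1-1/T$, for all $t$,
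$$f_t^*\le k\sqrt W P+\sqrt{1.5\,d\log T}.$$
The second term equals $c\sqrt\lambda/10$. For the first, (2) and the bound on $P$ give
$$k^2WP^2\le(dTP^3/c)^{1/2}\le d\le c^2\lambda/100.$$
Hence $f_t^*\le c\sqrt\lambda/5$, and Lemma 1 applies.

For $0<\alpha\le c\sqrt\lambda/4$, the set $K_\alpha=\{f\le\alpha\}$ is convex. The function $f$ is $(\lambda+T)$-Lipschitz, so $K_\alpha$ contains the ball of radius $\alpha/(\lambda+T)$ around $\hat\theta_t$. This center is computable by convex minimization.

A convex function can be minimized to any precision, in polynomial time, over a convex body given by a weak membership oracle together with an inner and an outer ball [21, Section 4.3]. Apply this to $\|\theta\|_2$ on $K_\alpha$, and rescale the answer into $\Theta$ if necessary. Whenever $\alpha\ge f_t^*+\varepsilon/3$, a sufficiently precise answer has $f\le\alpha+\varepsilon/3$. Bisection on $\alpha$, with this inequality as the test, finds a point of $\Theta$ with $f\le f_t^*+\varepsilon$. ∎

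## Appendix B. Analysis of the Intractable Regime

Throughout this appendix $\mu$ is logistic. All numbers in the constructions are at most $\mathrm{poly}(T)$, and $V_T\succeq I$. Rounding them to $O(\log T)$ bits therefore has a negligible effect on the objectives and on the law of the rewards, and we ignore it.

### A. Encoding Cliques

Given a graph with at least one edge, it is NP-hard to decide whether its clique number is at least a given $k_0\ge2$. We call the two cases YES and NO.

Let $G_+$ be the join of two copies of the graph, and let $G_-$ be a disjoint complete graph on $2k_0-1$ vertices. Their clique numbers satisfy $\omega_+>\omega_-$ in the YES case and $\omega_+<\omega_-$ in the NO case. Let $n$ be the total number of vertices, and write $\vartheta=(z,u)\in\mathbb R\times\mathbb R^n$.

**Lemma 3.** Fix an odd $m\ge7$ and put $z^*=S\sqrt{1-4/m}$. One can efficiently compute

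- $J\le2^mn^2$ vectors $a_j$ of norm at most $1/2$,
- signs $\chi_j$ with $\sum_j\chi_ja_j=0$, and
- numbers $y_1,\Gamma\in(0,1]$ independent of $S$, with $\Gamma=\Theta_m(n^{-2m-2})$,

such that $N(\vartheta)=\sum_j\chi_j\mu(a_j^\top\vartheta)$ has the following properties. Let $N_\pm$ be its maximum over $\{\|\vartheta\|_2\le S,\ \pm z\ge0\}$.

1. We have $N(z,0)=0$, $|N|\le1$ on the ball of radius $S$, and $N_-\le y_1-\Gamma$.
2. In the YES case, $N(z^*,u)=y_1$ at some point $(z^*,u)$ of that ball.
3. In the NO case, $N_+\le N_--\Gamma$.

*Proof.* Define
$$\Pi(\vartheta)=z^{m-4}\Big(\sum_{ij\in G_+}u_i^2u_j^2-\sum_{ij\in G_-}u_i^2u_j^2\Big).$$
By Lemma 10, its maximum over the half-ball $\pm z\ge0$ is $S^mK_m(1-1/\omega_\pm)$, where $K_m=8m^{-2}(1-4/m)^{(m-4)/2}$. The maximum is attained at $z=\pm z^*$.

For an edge $ij$ of $G_\pm$, let $\ell_1,\dots,\ell_m$ consist of $m-4$ copies of $e_z$ together with $e_i,e_i,e_j,e_j$. For each $\sigma\in\{\pm1\}^m$, include the vector $h\sum_l\sigma_l\ell_l$ with the sign $\pm\operatorname{sgn}(\mu^{(m)}(0))\prod_l\sigma_l$. Here $\mu^{(m)}(0)\ne0$, because all odd Taylor coefficients of $\tanh$ are nonzero. Summing over $\sigma$ shows that $\sum_j\chi_ja_j=0$.

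Applying the fundamental theorem of calculus $m$ times gives
$$\sum_\sigma\Big(\prod_l\sigma_l\Big)\mu\Big(h\sum_l\sigma_lt_l\Big)=(2h)^m\Big(\prod_lt_l\Big)\,\mathbb E\,\mu^{(m)}\Big(h\sum_lU_lt_l\Big),$$
where the $U_l$ are independent and uniform on $[-1,1]$. Hence $N(z,0)=0$, and on the ball
$$\big|N-(2h)^m|\mu^{(m)}(0)|\,\Pi\big|\le(2hS)^m\,mhS\,\|\mu^{(m+1)}\|_\infty.$$

Put $\tau=(2hS)^m|\mu^{(m)}(0)|K_m$ and $\Gamma=\tau/(2n^2)$. Take $h=h_m/(Sn^2)$ with a sufficiently small constant $h_m$. Then the error above is at most $\Gamma/2$, and the stated bounds on $\|a_j\|_2$ and $|N|$ hold. In particular,
$$|N_\pm-\tau(1-1/\omega_\pm)|\le\Gamma/2.$$
For distinct integers $\omega\le n$, the values $\tau(1-1/\omega)$ differ by at least $2\Gamma$. With $y_1=\tau(1-1/(\omega_-+1))-\Gamma/2$, this proves properties 1 and 3.

In the YES case, $N\ge y_1$ at a maximizer $(z^*,u)$ of $\Pi$. Scaling $u$ towards $0$ and applying the intermediate value theorem proves property 2. ∎

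### B. Embedding the Network in an Environment

Let $d=n+3$, write $\theta=(\vartheta,q,v)$, and put $\phi=e^{-(1-6/m)S}$.

**Lemma 4.** Let $y>0$, $B\ge1$ and $\zeta\in(0,1/2)$, and put $Z=\max\{n,e^S,y,B,1/\zeta\}$. Suppose that $T\ge Z^C$ for a sufficiently large constant $C=C(m,p)$, and that (3) holds. Then one can construct, in time $\mathrm{poly}(T)$, a number $U\ge1/\zeta$ and an environment with one change point, $P_T\le P$, and singleton arm sets before round $T$, with the following property.

With probability at least $0.99$, every $\theta\in\Theta$ satisfies
$$(1-\zeta)F(\theta)-\zeta\le\frac{f_T(\theta)}U\le F(\theta)+\zeta,\qquad F(\theta)=\sqrt{\big(y-N(\vartheta)\big)^2+E(\theta)^2}.\tag{7}$$
Here $E\ge0$ is a deterministic function. For a constant $C_m\ge1$, at points $\theta=(\vartheta,0,0)\in\Theta$ it obeys
$$E\le C_mn^2\sqrt B,\qquad\text{and}\qquad E\le C_mn^3\Big(S\phi\sqrt B+\frac1{\sqrt B}\Big)\ \text{ if }z=z^*.\tag{8}$$

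*Proof.* **Parameters.** Set
$$b_0=\tfrac14\min\{1+3p,\,1-p\},\quad\Omega=T^{b_0},\quad\Lambda=\frac W8,\quad\delta=\frac\zeta{2S(J+3)},\quad\delta'=\delta\sqrt{\Omega/\Lambda}.$$
The assumption $-1/3<p<1$ is exactly what makes $b_0$ positive. By (3),
$$\sqrt{\Omega/\Lambda}\le\sqrt8\,T^{-b_0/2}\min\{1,P\}.\tag{9}$$
By taking $C$ large, we may assume that $T^{b_0/2}$ exceeds any fixed polynomial in $Z$ and $\log T$. We use this without further comment.

Define $\Delta$ by $\tanh(\Delta/4)=y\sqrt{\Omega/\Lambda}$. Then $\Delta\le8y\sqrt{\Omega/\Lambda}$, and (9) gives $2\Delta\le\min\{P,1/m\}$.

**Environment.** Let $\vartheta^*=(z^*,0)$. The parameter changes once, from $(\vartheta^*,-\Delta,0)$ to $(\vartheta^*,\Delta,0)$. Both points lie in $\Theta$. The environment uses the following arms, all of norm at most $1$.

| Type | Arms | Nominal weight of each arm |
|---|---|---|
| gadget | $a_j+\delta\chi_je_v$, for $j\le J$ | $\Omega$ |
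| ballast | $\sqrt{1-1/m}\,e_z\pm e_i/\sqrt m$, for $i\le n$ | $B\Omega$ |
| carrier | $\frac12e_q\pm\delta'e_v$ | $\Lambda$ |

Going backwards from round $T-1$, assign consecutive rounds to each arm until its total discounted weight first reaches its nominal weight. The excess is at most $1$. There are enough rounds, because $\sum_{s<T}w_s\ge W/2$ when $W\le T$. Treat the carrier with the minus sign last, so that it is played first, and change the parameter immediately after its rounds. All earlier rounds offer only the zero arm.

**Idealized objective.** Index the arms in the table by $i$. Let $x_i$ be the arm, $\omega_i$ its nominal weight and $\bar r_i$ its mean reward. Put $\theta^0=(\vartheta,q,0)$, and define
$$V^0=\lambda I+\sum_i\omega_ix_ix_i^\top,\qquad\rho^0(\theta)=\sum_i\omega_i\big(\mu(x_i^\top\theta^0)-\bar r_i\big)x_i.$$
Since $\sum_j\chi_ja_j=0$ and the carriers are symmetric, $V^0$ is block diagonal in $\vartheta$, $q$ and $v$. Using $N(\vartheta^*)=0$ and $\mu(x)-\mu(-x)=\tanh(x/2)$, we obtain
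$$V^0_{vv}=\lambda+(J+2)\Omega\delta^2,\qquad\rho^0_v=\Omega\delta\big(N(\vartheta)-y\big),\qquad\rho^0_q=\Lambda\big(\mu(q/2)-\tfrac12\big).$$
Let $U=\Omega\delta/\sqrt{V^0_{vv}}$. Since $\lambda\le\Omega\delta^2$, we have $U\ge\sqrt{\Omega/(J+3)}\ge1/\zeta$. Define $U E(\theta)$ to be the $(V^0)^{-1}$-norm of the $(\vartheta,q)$ part of $\rho^0$. Then $\|\rho^0\|_{(V^0)^{-1}}=UF$.

**Proof of (8).** When $q=0$ we have $\rho_q^0=0$. All residuals are at most $1$ in absolute value, so Lemma 6 gives $UE\le\sqrt{(J+2nB)\Omega}$. This is the first bound.

Now let $z=z^*$, so that $\|u\|_2\le2S/\sqrt m$. Every ballast arm then has inner product at least $(1-6/m)S$ with both $\vartheta$ and $\vartheta^*$. Since $\mu'(x)\le e^{-x}$, its residual is at most $S\phi$. By Lemma 6, the ballast contributes at most $S\phi\sqrt{2nB\Omega}$ to $UE$.

The ballast also ensures that
$$V^0_{\vartheta\vartheta}\succeq(2B\Omega/m)\,I.\tag{10}$$
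The gadget part of $\rho^0_\vartheta$ has Euclidean norm at most $J\Omega$, so it contributes at most $J\sqrt{m\Omega/B}$. Dividing by $U$ gives the second bound.

**Proof of (7).** The actual matrix satisfies $V^0\preceq V_T\preceq(1+1/\Omega)V^0$. The design is deterministic, so $\mathbb E\|\xi_T\|^2_{V_T^{-1}}\le d/4$. By Markov's inequality, $\|\xi_T\|_{V_T^{-1}}\le5\sqrt d$ with probability at least $0.99$. On this event, every $\theta\in\Theta$ satisfies
$$\|\rho_T(\theta)-\rho^0(\theta)\|_{V_T^{-1}}\le5\sqrt d+\sqrt\lambda\,cS+(J+2n+2)+S\delta\sqrt{(J+2)\Omega}.\tag{11}$$
The four terms bound, in order, the noise, the regularizer, the excess weights, and the replacement of $\theta$ by $\theta^0$. The last one uses Lemma 6 and is at most $\zeta U/2$ by the choice of $\delta$. The first three sum to at most $\zeta U/2$ because $\Omega$ is large. Since $1/\Omega\le\zeta$, (7) follows. ∎

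### C. Proof of Theorem 2

In each case below, $Z$ and $T=\lceil Z^C\rceil$ are polynomial in $n$. The arms before round $T$ are forced, so the reduction can sample the history in polynomial time. We work on the event (7).

**Parts 1 and 2.** Take
$$m=7,\quad B=1,\quad E_0=C_mn^2,\quad y=1+2E_0^2/\Gamma,\quad\zeta=\frac\Gamma{4(y+4)}.$$
Let $N^*=\max\{N_+,N_-\}\le1$. Evaluating (7) at a maximizer of $N$ gives
$$f_T^*/U\le\sqrt{(y-N^*)^2+E_0^2}+\zeta\le y-N^*+\Gamma/4+\zeta.$$
Suppose that $f_T(\theta)\le f_T^*+1$. The lower bound in (7) and $1/U\le\zeta$ give
$$N(\vartheta)\ge N^*-\Gamma/4-\zeta(y+4)=N^*-\Gamma/2.$$
By Lemma 3, $N_+\ge N_-+\Gamma$ in the YES case and $N_-\ge N_++\Gamma$ in the NO case. Hence $z>0$ in the YES case and $z<0$ in the NO case. This proves part 1.

For part 2, offer $\mathcal X_T=\{e_z,-e_z\}$. The two arms have the same bonus, so the chosen arm reveals the sign of the $z$-coordinate of $\tilde\theta_T$.

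**Part 3.** Take an odd $m\ge6/\varepsilon$, together with $y=y_1$, $B=1/\phi$ and $\zeta=\min\{\Gamma/4,\sqrt\phi\}$.

In the NO case, $N\le y_1-\Gamma$ on the whole ball, so $f_T^*/U\ge\Gamma/2$. In the YES case, property 2 of Lemma 3 and (8) give $f_T^*/U\le3C_mn^3S\sqrt\phi$. Since $\kappa\le e^S$, it follows that
$$\kappa^{1/2-\varepsilon}f_T^*/U\le3C_mn^3S\,e^{-\varepsilon S/2}.$$
For $S=\lceil C_\varepsilon\log d\rceil$ with $C_\varepsilon$ large, the right side is below $\Gamma/4$. Evaluating $f_T$ at an approximate minimizer therefore distinguishes the two cases. ∎

### D. Proof of Proposition 1

Fix a YES instance, $p=0$, and an odd $m>\max\{6,6/\varepsilon\}$. Then $n$, $J$ and $y_1$ are constants. Apply Lemma 4 with $y=y_1$, $B=(S^2\phi)^{-2}$ and $\zeta=y_1/10$.

The second bound in (8) tends to $0$ as $S\to\infty$, so $f_T^*/U\le y_1/5$ for large $S$. By (7), the $\vartheta$-part $\tilde\vartheta$ of $\tilde\theta_T$ satisfies $N(\tilde\vartheta)\ge y_1/2$. The function $N$ is $J$-Lipschitz and vanishes at $\vartheta^*$. Hence (10) gives
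$$\|\tilde\theta_T-\theta_T\|_{V_T}\ge\frac{y_1}{2J}\sqrt{2B\Omega/m}.$$

Only the first carrier contributes to $A_T$, so $A_T^2\le(\Lambda+1)\Delta^2\le128\,\Omega$. On the same event $\|\xi_T\|_{V_T^{-1}}\le5\sqrt d$, so Lemma 2 gives $\|\bar\theta_T-\theta_T\|_{V_T}=O(\sqrt{\kappa\Omega})$.

The ratio of the two errors is therefore at least a constant times $\sqrt{B/\kappa}\ge\kappa^{1/2-6/m}/S^2$. This exceeds $\kappa^{1/2-\varepsilon}$ for large $S$. ∎

### E. Proof of Theorem 5

**Encoding independent sets.** It is NP-hard to decide whether the independence number $\alpha(G)$ of a 3-regular graph on $n$ vertices reaches a given value [22, Problem GT20]. Let $a_1,\dots,a_J$, with $J=6n$, be the vectors $h(\pm e_i\pm e_j)$ for the edges $ij$. Put $\Phi(u)=\sum_j\mu'(2+a_j^\top u)$. Odd powers cancel, so for $\|u\|_2\le3$,
$$\Phi(u)=J\mu'(2)+6h^2\mu'''(2)\|u\|_2^2+\frac{h^4}2\mu^{(5)}(2)\Big(\sum_iu_i^4+2\sum_{ij\in G}u_i^2u_j^2\Big)+O(nh^6).$$
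We have $\mu'''=\mu'(1-6\mu')$, $\mu^{(5)}=\mu'(1-30\mu'+120\mu'^2)$ and $\mu'(2)\approx0.105$. Thus $\mu'''(2)>0>\mu^{(5)}(2)$.

By Lemma 10, the minimum of the bracket on the sphere of radius $\varrho$ is $\varrho^4/\alpha(G)$. For small $h$, the maximum of the displayed polynomial on that sphere increases with $\varrho\le3$. Hence
$$\max_{\|u\|_2\le3}\Phi=J\mu'(2)+54h^2\mu'''(2)-\frac{81h^4|\mu^{(5)}(2)|}{2\alpha(G)}+O(nh^6).$$
Take $h$ to be a small constant times $n^{-2}$. We can then compute $y_1\in(0,J/2)$ and $\Gamma\ge1/\mathrm{poly}(n)$ such that this maximum is at least $y_1$ in the YES case and at most $y_1-\Gamma$ in the NO case.

**Environment.** Use the construction of Lemma 4 with three changes:

- The parameter has $\vartheta^*=(4,0)$.
- The gadget arms are $\frac12e_z+a_j\pm\delta e_v$, each of weight $\Omega$.
- The ballast is the single arm $e_z$, of weight $\Lambda$.

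We choose $y=\mathrm{poly}(n)$ first, then $\zeta=1/\mathrm{poly}(n)$, then $\delta=\zeta/\mathrm{poly}(n)$, and finally $T=\mathrm{poly}(n)$.

Define $\rho^0$ as before, and let $H^0(\theta)=\lambda cI+\sum_i\omega_i\mu'(x_i^\top\theta^0)x_ix_i^\top$. Self-concordance gives
$$e^{-5\delta}H^0\preceq H_T\preceq e^{5\delta}(1+1/\Omega)H^0\quad\text{on }\Theta.$$
Also $H_T\succeq cV_T$, where $c$ is now a constant. The estimate (11), with $2J$ gadget arms, then yields with probability at least $0.99$
$$\big|f_T^H(\theta)/\sqrt\Omega-F(\theta)\big|\le\zeta\big(1+F(\theta)\big),\qquad F(\theta)=\|\rho^0(\theta)\|_{H^0(\theta)^{-1}}/\sqrt\Omega.\tag{12}$$

The paired signs make $H^0$ block diagonal with respect to $v$, and give $\rho^0_v=-\Omega\delta y$. Put $\nu=\lambda c/(\Omega\delta^2)\le1$. Then
$$F(\theta)^2=\frac{y^2}{\nu+2\sum_j\mu'(z/2+a_j^\top u)+2\mu'(q/2)}+E(\theta)^2,$$
where $E^2$ is the contribution of the other coordinates. Let $\psi=\nu+2y_1+1/2\le J+2$, and choose $y$ so that $y^2\Gamma/(J+2)^2\ge4J/c$.

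**YES case.** Evaluate $F$ at $(4,u,0,0)$, where $u$ maximizes $\Phi$. Only the gadget arms contribute to $E$, so Lemma 6 gives $E^2\le2J/c$. Therefore $F^2\le y^2/\psi+2J/c$.

**NO case.** Let $\varepsilon_0=\Gamma/(2J)$. If $|z-4|\le\varepsilon_0$, then $\|u\|_2\le3+2\varepsilon_0$. Since $\mu'$ is $\frac14$-Lipschitz,
$$\sum_j\mu'(z/2+a_j^\top u)\le y_1-\Gamma+J\varepsilon_0=y_1-\Gamma/2.$$
Together with $\mu'(q/2)\le1/4$, this gives $F^2\ge y^2/(\psi-\Gamma)\ge y^2/\psi+4J/c$.

If $|z-4|>\varepsilon_0$, then $|\rho_z^0|\ge c\Lambda\varepsilon_0-J\Omega$ and $H^0_{zz}\le\Lambda$. Hence $F\ge(c\Lambda\varepsilon_0-J\Omega)/\sqrt{\Lambda\Omega}$. By (9), the same lower bound on $F^2$ holds once $T$ is a sufficiently large polynomial.

The bounds on $F$ in the two cases are at most $\mathrm{poly}(n)$ and differ by at least $1/\mathrm{poly}(n)$. For small $\zeta$ and large $\Omega$, (12) shows that the value of $f_T^H$ at any point within $1$ of the minimum distinguishes them. ∎

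## Appendix C. Analysis of the Convex Algorithms

### A. Proof of Theorem 3

The argument is a form of the Kantorovich inequality. Let $D=\tilde\theta-\bar\theta$. Optimality in (4) gives $\rho(\bar\theta)^\top D\ge0$. By the mean value theorem, $\rho(\tilde\theta)=\rho(\bar\theta)+GD$ for a symmetric matrix $G$ with $cV\preceq G\preceq kV$.

Put $g=V^{-1/2}\rho(\bar\theta)$, $x=V^{-1/2}GD$ and $M=V^{1/2}G^{-1}V^{1/2}$. Then $g^\top Mx\ge0$, and the spectrum of $M$ lies in $[1/k,1/c]$. Consequently,
$$\Big\|I-\frac{2ck}{c+k}M\Big\|\le\sigma:=\frac{\kappa-1}{\kappa+1},\qquad\text{so}\qquad g^\top x\ge-\sigma\|g\|_2\|x\|_2.$$
It follows that
$$(f^*)^2=\|g+x\|_2^2\ge(1-\sigma^2)\|g\|_2^2=\frac{4\kappa}{(1+\kappa)^2}f(\bar\theta)^2.\qquad∎$$

### B. Proof of Lemma 2

We prove a form that also covers SCB. Define
$$D_s(\theta)=b(X_s^\top\theta)-b(X_s^\top\theta_s)-\mu(X_s^\top\theta_s)X_s^\top(\theta-\theta_s).$$

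**Lemma 5.** Suppose that $D_s(\theta)\ge\frac{\alpha_s}2(X_s^\top(\theta-\theta_s))^2$ on $\Theta$, where $0<\alpha_s\le k$. Put $M=\lambda cI+\sum_{s<t}w_s\alpha_sX_sX_s^\top$. Then every $\theta\in\Theta$ satisfies
$$L_t(\theta)-L_t(\theta_t)\ge\tfrac18\|\theta-\theta_t\|_M^2-2\|\xi_t\|^2_{M^{-1}}-kA_t^2-\lambda cS^2.$$

*Proof.* With $x=\theta-\theta_t$,
$$L_t(\theta)-L_t(\theta_t)=\sum_sw_s\big(D_s(\theta)-D_s(\theta_t)\big)-\xi_t^\top x+\frac{\lambda c}2\big(\|\theta\|_2^2-\|\theta_t\|_2^2\big).$$
We have $D_s(\theta_t)\le\frac k2(X_s^\top(\theta_t-\theta_s))^2$. By the inequality $(\alpha+\alpha')^2\ge\alpha^2/2-\alpha'^2$, the sum is at least $\frac14\sum_sw_s\alpha_s(X_s^\top x)^2-kA_t^2$. By the same inequality, the last term is at least $\frac{\lambda c}4\|x\|_2^2-\lambda cS^2$. Finally, $\xi_t^\top x\le\frac18\|x\|_M^2+2\|\xi_t\|^2_{M^{-1}}$. ∎

To obtain Lemma 2, take $\alpha_s=c$, so that $M=cV_t$, and use $L_t(\bar\theta_t)\le L_t(\theta_t)$. This gives
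$$\|\bar\theta_t-\theta_t\|_{V_t}^2\le16\|\xi_t\|_{V_t^{-1}}^2/c^2+8\kappa A_t^2+8\lambda S^2.\qquad∎$$

### C. Proof of Theorem 4

Work on the event of Lemma 8(a). By Lemma 2, every arm $x$ satisfies
$$|x^\top(\bar\theta_t-\theta_t)|\le\beta\|x\|_{V_t^{-1}}+3\sqrt{\kappa/\lambda}\,A_t.$$
By (5), the regret of round $t$ is at most $2k\beta\|X_t\|_{V_t^{-1}}+6k\sqrt{\kappa/\lambda}\,A_t$. Lemmas 7 and 9 and the Cauchy–Schwarz inequality give
$$\text{D-Reg}_T\le\tilde O\Big(\frac{\kappa dT}{\sqrt W}+\frac{k^{3/2}c^{1/2}}{\sqrt d}W^{3/2}P\Big).$$
The stated value of $W$ balances the two terms. If that value exceeds $T$, both terms are $\tilde O(\kappa d\sqrt T)$ at $W=T$. If it is below $2$, the claim follows from the trivial bound $2kST$. ∎

### D. Proof of Theorem 6

Put $Y_s=\sqrt{\mu'(X_s^\top\theta_s)}\,X_s$ and $\bar H_t=\lambda_0I+\sum_{s<t}w_sY_sY_s^\top$. For $y\ge0$ we have $\int_0^1(1-x)e^{-xy}dx\ge1/(2+y)$. By self-concordance, Lemma 5 therefore applies with $\alpha_s=\mu'(X_s^\top\theta_s)/(1+S)$, and then $M\succeq\bar H_t/(1+S)$.

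Call round $t$ *good* if $A_t^2\le\lambda_0$. By Lemma 7, at most $2W^{3/2}P/\sqrt{\lambda_0}$ rounds are not good, and each of them costs at most $1$.

Work on the event of Lemma 8(b). In a good round, Lemma 5 gives
$$L_t(\theta)-L_t(\theta_t)\ge\frac{\|\theta-\theta_t\|^2_{\bar H_t}}{8(1+S)}-\beta^2\qquad\text{for all }\theta\in\Theta.$$
Taking $\theta=\bar\theta_t$ shows that $\theta_t\in\mathcal C_t$. The same inequality shows that every $\theta\in\mathcal C_t$ satisfies $\|\theta-\theta_t\|_{\bar H_t}\le\varrho:=4\beta\sqrt{1+S}$.

By optimism and Taylor's theorem, a good round costs at most
$$\varrho\|Y_t\|_{\bar H_t^{-1}}+\frac{\varrho^2}{2c}\|Y_t\|^2_{\bar H_t^{-1}}.$$
Lemma 9 now yields
$$\text{D-Reg}_T\le\tilde O\Big(\frac{dT}{\sqrt W}+\frac{d^2T}{cW}+\frac{W^{3/2}P}{\sqrt d}\Big).$$
Substituting $W$ proves the claim. The two boundary cases are handled as in Theorem 4. ∎

## Appendix D. Technical Lemmas

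**Lemma 6.** If $V\succ0$ and $V\succeq\sum_i\omega_ix_ix_i^\top$ with $\omega_i\ge0$, then $\|\sum_i\omega_it_ix_i\|_{V^{-1}}\le(\sum_i\omega_it_i^2)^{1/2}$.

*Proof.* For every $x$, the Cauchy–Schwarz inequality gives $\sum_i\omega_it_ix_i^\top x\le(\sum_i\omega_it_i^2)^{1/2}\|x\|_V$. ∎

**Lemma 7.** We have $A_t\le\sqrt WP$ and $\sum_tA_t\le2W^{3/2}P$.

*Proof.* Write $\theta_s-\theta_t$ as a sum of increments. Minkowski's inequality gives
$$A_t\le\sum_{j<t}\|\theta_j-\theta_{j+1}\|_2\Big(\sum_{s\le j}w_s\Big)^{1/2}\le\sqrt W\sum_{j<t}\gamma^{(t-1-j)/2}\|\theta_j-\theta_{j+1}\|_2.$$
Both claims follow, since $1/(1-\sqrt\gamma)\le2W$. ∎

**Lemma 8.** Each of the following holds for all $t\le T$ with probability at least $1-1/T$.

(a) $\|\xi_t\|_{V_t^{-1}}\le R\sqrt{6d\log T}$.

(b) In the setting of Theorem 6, $\|\xi_t\|_{\bar H_t^{-1}}\le9\sqrt{\lambda_0}$.

*Proof.* Let the $x_s$ be predictable vectors. For $R$-sub-Gaussian noise and $M=\lambda I+\sum x_sx_s^\top$, [23, Theorem 1] states that, with probability at least $1-\delta$,
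$$\Big\|\sum\eta_sx_s\Big\|_{M^{-1}}^2\le R^2\Big(\log\det(M/\lambda)+2\log\frac1\delta\Big).$$
Apply this to the vectors $\sqrt{w_s}X_s$ and the noise $\sqrt{w_s}\eta_s$.

Next let $\|x_s\|_2\le1$, let the $\eta_s$ be martingale differences bounded by $1$ with conditional variances $\sigma_s^2$, and let $M=\lambda_0I+\sum\sigma_s^2x_sx_s^\top$. Then [3, Theorem 1] states that, with probability at least $1-\delta$,
$$\Big\|\sum\eta_sx_s\Big\|_{M^{-1}}\le\frac{\sqrt{\lambda_0}}2+\frac2{\sqrt{\lambda_0}}\log\frac{2^d\det(M/\lambda_0)^{1/2}}\delta.$$
Apply this to $x_s=w_sX_s$, for which $M\preceq\bar H_t$.

In both cases the determinant is at most $(1+T)^d$. Take $\delta=T^{-2}$ for each fixed $t$, and then a union bound over $t$. The union bound is needed because the weights depend on $t$; see [14]. ∎

**Lemma 9** (weighted potential lemma [1], [5]). Let $\|y_t\|_2\le1$, $\lambda'\ge1$ and $M_t=\lambda'I+\sum_{s<t}\gamma^{t-1-s}y_sy_s^\top$. Then
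$$\sum_{t\le T}\|y_t\|^2_{M_t^{-1}}\le2d\big(T\log(1/\gamma)+\log(1+W)\big).$$
For $2\le W\le T$, the right side is $\tilde O(dT/W)$.

**Lemma 10** (Motzkin–Straus [18]). Let $G$ be a graph with clique number $\omega$ and independence number $\alpha$. Over probability vectors $x$,
$$\max_x\sum_{ij\in G}x_ix_j=\frac12\Big(1-\frac1\omega\Big),\qquad\min_x\Big(\sum_ix_i^2+2\sum_{ij\in G}x_ix_j\Big)=\frac1\alpha.$$
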